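# Solvability of Calibration Equations in Model-assisted Inference for Local Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider inference about the local average treatment effect under a correct instrument propensity score model. The method of Sun and Tan first calibrates a treatment regression and then calibrates outcome regressions using a pseudo-response. It is intended to tolerate misspecification in both steps. We ask whether the second step can be carried out when the first model is wrong. For a bounded outcome and a link with the same range, the target values exist for every outcome distribution if and only if the treatment model is correct. When they fail to exist, coverage can tend to zero however the outcome penalty is chosen. No change of links within a sequential scheme removes the difficulty. For a response taking values in a convex body, an always solvable sequential scheme exists if and only if the body is a Cartesian product. For every other body, we characterize the identifiable and always solvable links as the monotone surjections, up to linear reparametrization. This leads to a modified treatment model and one convex program per instrument group. The resulting Wald intervals need no sample splitting and, if the propensity score is sufficiently sparse, no sparsity in the other models. For linear outcome models and a randomized instrument, the original estimator can have up to 4/3 times the variance of the Wald estimator if the treatment model is correct, and an arbitrarily large multiple otherwise.

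## 1 Introduction

An instrumental variable (IV) makes it possible to study a treatment whose uptake is confounded. Under exclusion and monotonicity, a binary instrument identifies the mean potential outcomes of compliers and their difference, the local average treatment effect or LATE (Angrist et al. 1996). If the instrument is valid only given covariates, doubly robust estimation involves three working models: one for the instrument, one for the treatment, and one for the outcome (Tan 2006). With many covariates, regularized likelihood fits give valid confidence intervals when all three are correct (Chernozhukov et al. 2018).

Sun & Tan (2020) proposed a method that is meant to rely on the first model alone. They fit the other models in sequence so that the residuals are nearly orthogonal to the regressors. In the last step, the outcome is replaced by a pseudo-response whose denominator is the fitted treatment probability. Their theory is stated in terms of target values, the minimizers of the expected losses.

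In this article, we ask whether these target values exist. For ordinary quasi-likelihood the question does not arise at the population level, because the conditional mean of the response lies inside the range of the link. The conditional mean of the pseudo-response can leave that range when the treatment model is wrong. We obtain four results.

First, for bounded outcomes, we find the exact Lasso penalty needed for the expected loss to have a minimizer under every outcome distribution. This penalty is zero in both treatment groups if and only if the treatment model is correct. Raising the penalty need not restore inference: we give an example with correct outcome models in which coverage tends to zero under every tuning rule for the affected regression.

Second, and this is our main result, we determine which vector-valued models can always be calibrated. Sequential calibration is always possible only when the range of the response is a Cartesian product. In all other cases, existence and uniqueness of solutions force the link to be a monotone operator in suitable linear coordinates. The range in the LATE problem is a tetrahedron, which is not a product.

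Third, we keep the logistic outcome models of Sun & Tan and add an offset to their treatment model, which makes the link monotone. Validity of the resulting intervals is proved without assuming that the targets exist, that their linear predictors are bounded or, in one regime, that they are sparse.

Fourth, for linear outcome models the targets always exist, but errors in the treatment model affect the variance. We bound this effect, with the sharp constant 4/3 under a correct treatment model.

**Related work.** Regularized calibrated estimation was developed by Tan (2020a, b) and extended by Ghosh & Tan (2020) and Xu & Tan (2022). Nonexistence caused by separation in a finite sample is well understood for likelihood estimation (Albert & Anderson 1984; Sablica et al. 2026) and for calibrated propensity scores (Tan 2020a). The failure studied here occurs in the population, with all probabilities bounded away from zero and one. Our first result uses the comparison that underlies the lift zonoid order (Koshevoy & Mosler 1998), together with the fact that ridge functions detect all misspecification (Stinchcombe & White 1998).

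Solvability of monotone equations is classical (Minty 1962), and Juditsky & Nemirovski (2019) used monotone links for estimation in vector generalized linear models. We are not aware of an earlier converse or of the product criterion. The offset in our model is the inclusive value of nested logit theory (McFadden 1978). Our analysis borrows the comparison with a noiseless Lasso from van de Geer (2018) and a truncation argument from Negahban et al. (2012). Wang & Shah (2020) and Liu et al. (2023) avoid sparse targets by sample splitting and auxiliary programs; see Remark 3. Whether regression adjustment can increase variance is studied by Freedman (2008), Lin (2013) and Cohen & Fogarty (2024).

## 2 Background

### 2.1 Structural assumptions and parameters

We observe $n$ independent copies of $(Y,D,Z,X)$, with binary treatment $D$ and binary instrument $Z$. We assume that $\{Y(0),Y(1),D(0),D(1)\}$ is independent of $Z$ given $X$, that $D=D(Z)$ and $Y=Y(D)$, and that $D(1)\ge D(0)$, strictly with positive probability. Write
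$$
m_z^*(X)=P(D=1\mid Z=z,X),\qquad m_{dz}^*(X)=E(Y\mid D=d,Z=z,X),
$$
and suppose that $0<m_z^*<1$. Define
$$
S=(D,\;DY,\;(1-D)Y)^T,\qquad \mu_z^*(X)=E(S\mid Z=z,X),\qquad \tau=E(\mu_1^*-\mu_0^*).
$$
Then $\tau_1$ is the proportion of compliers. The complier means $\theta_d=E\{Y(d)\mid D(1)>D(0)\}$ and the LATE $\theta=\theta_1-\theta_0$ have the form
$$
\vartheta=\ell^T\tau/\tau_1, \tag{1}
$$
with $\ell=(0,1,0)^T$ for $\theta_1$, $\ell=(0,0,-1)^T$ for $\theta_0$, and $\ell=(0,1,1)^T$ for $\theta$.

### 2.2 Working models and the existing estimator

All models use a bounded regressor vector $f=(1,f_1(X),\ldots,f_p(X))^T$. We assume that $f$ determines $X$ and that $E(ff^T)$ is nonsingular. Throughout, the instrument propensity score is logistic: $\pi^*(X)=P(Z=1\mid X)=\operatorname{expit}(\gamma^{*T}f)$. Let $\tilde E$ denote a sample average, and put $\lambda_0=\{(\log p)/n\}^{1/2}$.

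Define $W_1(\gamma)=Ze^{-\gamma^Tf}$ and $W_0(\gamma)=(1-Z)e^{\gamma^Tf}$. The calibrated estimator $\hat\gamma_z$ minimizes
$$
\tilde E\big[W_z(\gamma)+(2z-1)1\{Z\ne z\}\gamma^Tf\big]+A_0\lambda_0\|\gamma_{1:p}\|_1,
$$
where $A_0$ is a constant. Write $W_z=W_z(\gamma^*)$ and $\hat W_z=W_z(\hat\gamma_z)$.

The treatment and outcome models are
$$
m_z=\psi_D(\alpha_z^Tf),\qquad m_{dz}=\psi_Y(\alpha_{dz}^Tf). \tag{2}
$$
Here $\psi_D$ and $\psi_Y$ are continuous and strictly increasing, with antiderivatives $\Psi_D$ and $\Psi_Y$, and $\psi_D$ has range $(0,1)$. Put $t_{1z}=m_z$ and $t_{0z}=1-m_z$, with the same convention for true, fitted and target values.

Sun & Tan estimate $\alpha_z$ by the Lasso with loss $\tilde E[\hat W_z\{\Psi_D(\alpha^Tf)-D\alpha^Tf\}]$. They then estimate $\alpha_{dz}$ by minimizing
$$
\tilde E\big[\hat W_z\{\hat t_{dz}\Psi_Y(\alpha^Tf)-1\{D=d\}Y\alpha^Tf\}\big]+\lambda\|\alpha_{1:p}\|_1. \tag{3}
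$$
This is a weighted regression with pseudo-response $1\{D=d\}Y/\hat t_{dz}$. The fitted mean of $S$ is $\hat\mu_z=(\hat m_z,\hat t_{1z}\hat m_{1z},\hat t_{0z}\hat m_{0z})^T$.

Let $\varphi_z(\gamma,\mu)=\mu+[1\{Z=z\}+W_z(\gamma)](S-\mu)$ and $\hat\varphi=\varphi_1(\hat\gamma_1,\hat\mu_1)-\varphi_0(\hat\gamma_0,\hat\mu_0)$. With $e_1=(1,0,0)^T$, the estimators are
$$
\hat\tau=\tilde E\hat\varphi,\qquad \hat\vartheta=\ell^T\hat\tau/\hat\tau_1,\qquad \hat V=\tilde E\big[\{(\ell-\hat\vartheta e_1)^T\hat\varphi\}^2\big]/\hat\tau_1^2. \tag{4}
$$
The Wald interval uses the standard error $(\hat V/n)^{1/2}$.

The targets $\bar\alpha_z$ and $\bar\alpha_{dz}$ minimize the unpenalized expected losses, with earlier estimates replaced by their targets. Equivalently, they solve
$$
E\{W_z(S-\bar\mu_z)f^T\}=0, \tag{5}
$$
which removes the first-order effect of estimating $\gamma^*$. Sun & Tan prove validity of the interval under regularity conditions when the targets have bounded linear predictors and, together with $\gamma^*$, have $o(n^{1/2}/\log p)$ nonzero coefficients.

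## 3 Methods and theory

All proofs are in the Supplement.

### 3.1 Existence of target values

Suppose that $\psi_Y$ has range $(0,1)$, as is natural for a binary outcome. Fix the law of $\{D(0),D(1),Z,X\}$. An *outcome law* is a conditional law for $\{Y(0),Y(1)\}$ on $[0,1]^2$ that satisfies the IV assumptions and has $0<m_{dz}^*<1$.

The treatment target $\bar\alpha_z$ always exists, so we can define
$$
\Lambda_{dz}=\sup_{b:\,\|b_{1:p}\|_1\le1}E\{W_z(t_{dz}^*-\bar t_{dz})(b^Tf)_+\},\qquad
\Gamma=\max_{d,z}\operatorname{ess\,sup}\frac{t_{dz}^*}{\bar t_{dz}}. \tag{6}
$$
Neither quantity involves the outcome. Let $L_{dz}^\lambda$ be the population version of (3), with $W_z$ and $\bar t_{dz}$ in place of their estimates.

**Theorem 1.** *The following statements hold.*

*(i) If $\lambda\ge\Lambda_{dz}$, then $L_{dz}^\lambda$ has a minimizer for every outcome law.*

*(ii) If $0\le\lambda<\Lambda_{dz}$, then $L_{dz}^\lambda$ is unbounded below for some binary outcome law under which all four outcome models in (2) are correct.*

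*(iii) $\Lambda_{1z}=\Lambda_{0z}=0$ if and only if $\bar m_z=m_z^*$ almost surely. Hence $\bar\alpha_{1z}$ and $\bar\alpha_{0z}$ exist for every outcome law if and only if the treatment model is correct in group $z$.*

*(iv) If $0<l\le m_{dz}^*\le u<1$ and $(u-l)\Gamma<1$, then $\bar\alpha_{dz}$ exists.*

Part (iv) shows that the method is well defined when covariates predict the outcome weakly relative to the error in the treatment model. Outside this case, a larger penalty produces a minimizer but need not produce a valid interval.

Consider the following example, with logistic links and $f=(1,X_1,\ldots,X_p)^T$. Triples below refer to the three values $X_1=-1,0,1$.

- The propensity score is $\pi^*=\operatorname{expit}(X_1)$, and $P(X_1=x)\{1-\pi^*(x)\}$ is proportional to $(1,2,1)$.
- Always-takers have conditional probability $0.1$, and their $Y(1)$ is a fair coin.
- Compliers have conditional probabilities $(0.7,0.1,0.7)$, and their $Y(1)$ is binary with means $(3/70,1/2,67/70)$. All remaining units are never-takers.
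- For every unit, $Y(0)$ is an independent fair coin.
- The variables $X_2,\ldots,X_p$ are independent random signs, independent of everything else.

Then $m_{11}^*=\operatorname{expit}(X_1\log 9)$, and the other three outcome regressions equal $1/2$. The only misspecified model is that for $m_1^*=(0.8,0.2,0.8)$, whose target is $\bar m_1=1/2$.

**Proposition 1.** *In this example, let $p\to\infty$ and $\log p=o(n^{1/2})$. Let every penalty except that for $\alpha_{11}$ equal $A_0\lambda_0$, with $A_0$ sufficiently large. There is a constant $c>0$ such that, with probability tending to one, (3) with $d=z=1$ has no minimizer for any $\lambda<c$. For any data-dependent choice of $\lambda$ at which a minimizer exists, the coverage of the Wald intervals for $\theta_1$ and $\theta$ tends to zero.*

**Remark 1 (On the existing theory).** These results do not contradict Proposition 1 of Sun & Tan, whose assumptions presuppose the targets. They show that this presupposition restricts the treatment model. They also show that a correct outcome model does not by itself make $\bar\alpha_{dz}$ equal to the true coefficient, contrary to a statement in Section 3.1 of that paper.

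### 3.2 Classification of solvable links

One might try other links, or let the outcome link depend on the treatment index. To settle all such attempts at once, we study (5) in general form.

Let $K\subset\mathbb R^k$ be compact and convex, with nonempty interior $K^\circ$. Call $K$ *decomposable* if an invertible linear map sends it to a Cartesian product of two sets of positive dimension.

A *link* is any continuous map $q:\mathbb R^k\to K^\circ$. A *design* consists of a finitely supported random vector $f$, with first entry 1 and nonsingular $E(ff^T)$, and a function $\mu$ of $f$ with values in $K^\circ$. The calibration equation for a coefficient matrix $B$ is
$$
E[\{\mu-q(Bf)\}f^T]=0. \tag{7}
$$
We call $q$ *solvable* if (7) has at least one solution for every design, and *identifiable* if it has at most one for every design. We call $q$ *sequential* if, after invertible linear changes of coordinates in its domain and range,
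$$
q(\eta)=\{q_1(\eta_1),\,q_2(\eta_1,\eta_2)\},
$$
where $q_1:\mathbb R^r\to\mathbb R^r$ is injective and $0<r<k$. Finally, a *three-point design* has $f=(1,X)^T$, where $X$ has masses $1/4,1/2,1/4$ at $-1,0,1$.

**Theorem 2.** *(i) A solvable sequential link exists if and only if $K$ is decomposable. If $K$ is not decomposable, then for every sequential link there is a three-point design for which (7) has no solution.*

*(ii) Suppose that $K$ is not decomposable and $q$ is identifiable. Then $q$ is solvable if and only if it maps onto $K^\circ$ and, for some invertible matrix $M$,*
$$
\{q(\eta)-q(\eta')\}^TM(\eta-\eta')\ge0\quad\text{for all }\eta,\eta'. \tag{8}
$$

The theorem assumes no differentiability, and it does not require (7) to arise from a loss function.

For $Y\in[0,1]$, the convex hull of the range of $S$ is the tetrahedron $K$ with vertices $(0,0,0)$, $(0,0,1)$, $(1,0,0)$ and $(1,1,0)$. A decomposable body in $\mathbb R^3$ has at least six extreme points, so $K$ is not decomposable. The models (2) define a sequential link. Moreover, every design for this $K$ arises in group $Z=1$ of an IV model with a randomized instrument: generate a binary pair $(D,Y)$ with $E(S\mid f)=\mu$, and let half of the treated be compliers. Thus no link that determines the treatment fit first and keeps the outcome fits in $(0,1)$ can always satisfy (5).

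**Remark 2 (On the scope of the obstruction).** Theorem 2 concerns models with as many linear predictors as response coordinates, whose fitted values stay in $K$. If only the LATE is wanted, one may regress $D$ and $Y$ separately, since the range of $(D,Y)$ is a square. One may also fit the three coordinates of $S$ separately, but the fitted values then need not correspond to any distribution of $(D,Y)$. The obstruction applies to coherent treatment and outcome models, which Sun & Tan use to estimate both complier means.

### 3.3 Joint calibrated estimation

Let $Y\in[0,1]$ and $\Psi(u)=\log(1+e^u)$. Theorem 2 requires a monotone link. One is obtained by keeping the logistic outcome models and changing the treatment model to
$$
\operatorname{logit}m_z=\alpha_z^Tf+\Psi(\alpha_{1z}^Tf)-\Psi(\alpha_{0z}^Tf). \tag{9}
$$
Let $B_z$ have rows $\alpha_z^T,\alpha_{1z}^T,\alpha_{0z}^T$. The implied mean of $S$ is $q(B_zf)$, where
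$$
q=\nabla\Phi,\qquad \Phi(\eta)=\log(1+e^{\eta_3}+e^{\eta_1}+e^{\eta_1+\eta_2}).
$$
For binary $Y$, this is the multinomial logit model for $(D,Y)$.

Write $|B|_1$ for the sum of the absolute entries of $B$ outside the intercept column, and $|B|_0$ for the number of those entries that are nonzero. Define $\hat B_z$ as a minimizer of
$$
\tilde E\big[\hat W_z\{\Phi(Bf)-S^TBf\}\big]+\lambda|B|_1, \tag{10}
$$
and use $\hat\mu_z=q(\hat B_zf)$ in (4). The optimality conditions for the outcome coefficients are those of the pseudo-response loss (3), with $\hat m_z$ now given by (9).

Since $\Phi(\eta)\ge\max_{v\in K}v^T\eta$, the loss in (10) is nonnegative. A minimizer therefore exists for every $\lambda>0$ whenever the weighted sample mean of $S$ lies in $K^\circ$. The intercept equations also imply that $\tilde E\varphi_z(\hat\gamma_z,\hat\mu_z)\in K$.

For the asymptotic analysis, the distribution may change with $n$.

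**Assumption 1.** *For a constant $C_0$, the following conditions hold.*

*(i) $\max_j|f_j|\le C_0$, and for all $b$, $E(b^Tf)^2\ge\|b\|_2^2/C_0$ and $E(b^Tf)^4\le C_0\|b\|_2^4$.*

*(ii) $|\gamma^{*T}f|\le C_0$.*

*(iii) Each $\mu_z^*(X)$ is at distance at least $1/C_0$ from the boundary of $K$, and $\operatorname{var}(Y\mid D,Z,X)\ge1/C_0$.*

*(iv) $\tau_1\ge1/C_0$.*

For binary $Y$, condition (iii) amounts to bounding the four conditional cell probabilities away from zero. No part of the assumption refers to a treatment or outcome target.

Let $s_\gamma=1+\|\gamma^*_{1:p}\|_0$. We use one result of Tan (2020a, b), restated in Theorem 1 of Sun & Tan. If Assumption 1(i)–(ii) holds, $p\to\infty$, $s_\gamma\lambda_0\to0$ and $A_0$ is sufficiently large, then
$$
\|\hat\gamma_z-\gamma^*\|_1=O_p(s_\gamma\lambda_0),\qquad
\tilde E\big[W_z\{(\hat\gamma_z-\gamma^*)^Tf\}^2\big]=O_p(s_\gamma\lambda_0^2). \tag{11}
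$$

Let $B_z^\lambda$ minimize the population version of (10), and put $\bar B_z=B_z^0$. The proof below shows that both exist and are unique. Define
$$
\varphi^\lambda=\varphi_1\{\gamma^*,q(B_1^\lambda f)\}-\varphi_0\{\gamma^*,q(B_0^\lambda f)\},\qquad
s_\lambda=1+\max_z\min\big(|\bar B_z|_0,\;|\bar B_z|_1/\lambda,\;\lambda^{-2}\big).
$$

**Theorem 3.** *Suppose that Assumption 1 holds, $p\to\infty$, and $\lambda\ge A_1\lambda_0$ is nonrandom, where $A_0$ and $A_1$ are sufficiently large constants. If*
$$
s_\gamma\lambda_0\lambda+s_\lambda/n=o(n^{-1/2}), \tag{12}
$$
*then $\hat\tau=\tilde E\varphi^\lambda+O_p(s_\gamma\lambda_0\lambda+s_\lambda/n)$. For each $\vartheta\in\{\theta_1,\theta_0,\theta\}$, we have $\hat V=O_p(1)$ and*
$$
(n/\hat V)^{1/2}(\hat\vartheta-\vartheta)\to_{\mathcal D}N(0,1).
$$
*In particular, these conclusions hold in each of the following cases.*

*(a) $\lambda=A_1\lambda_0$, $s_\gamma\log p=o(n^{1/2})$, and for each $z$ either $|\bar B_z|_0=o(n^{1/2})$ or $|\bar B_z|_1=o\{(\log p)^{1/2}\}$.*

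*(b) $s_\gamma^2\log p=o(n^{1/2})$ and $n^{-1/4}\ll\lambda\ll(s_\gamma^2\log p)^{-1/2}$, with no condition on $\bar B_0$ or $\bar B_1$.*

**Remark 3 (On sparsity and efficiency).** Case (a) removes the factor $\log p$ from the sparsity condition of Sun & Tan on the treatment and outcome targets. It also covers dense targets with bounded $L_1$ norm. In exchange, Assumption 1(i) is stronger than their compatibility conditions. Case (b) requires a sparser propensity score than Wang & Shah (2020) and Liu et al. (2023), but uses no sample splitting or auxiliary program.

In case (a), inequality (S6) below shows that $B_z^\lambda-\bar B_z\to0$ in Frobenius norm. Hence the efficiency bound of Frölich (2007) is attained if the outcome models and (9) are correct. Note that this requires (9) rather than the original treatment model.

### 3.4 Linear outcome models

Return to the original estimator, with $\psi_Y$ the identity and $EY^2<\infty$. The targets now solve nonsingular linear equations and always exist. Suppose that $\pi^*$ is constant. In this setting, Sun & Tan (2020, Remark 3) anticipate a smaller variance than that of the unadjusted Wald estimator.

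Let $V$ be the asymptotic variance of their LATE estimator, that is, the population version of $\hat V$ in (4) evaluated at the targets. Let $V_{\rm W}>0$ be that of the Wald estimator.

**Theorem 4.** *For every constant $\pi^*\in(0,1)$,*
$$
V\le(1+\Gamma/3)\,V_{\rm W}.
$$
*Over distributions with correct treatment models, the supremum of $V/V_{\rm W}$ is exactly $4/3$. Over distributions with correct outcome models and unrestricted treatment regressions, the supremum is infinite, even with $|Y|\le1$, and the ratio can grow linearly in $\Gamma$.*

## 4 Conclusion

The treatment and outcome models play different roles in sequential calibration. If the treatment model is correct, the outcome targets exist however wrong their models are, and with a randomized instrument linear adjustment increases the variance by at most one third. If the treatment model is wrong, correct outcome models give neither guarantee. Theorem 2 traces the existence problem to the shape of the response range and identifies the links that avoid it.

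Two questions remain. The inference theory uses deterministic penalties and does not cover cross validation. The classification does not cover models with more linear predictors than response coordinates.

# Supplementary Material: Technical details

Below, $c$ and $C$ are positive constants that do not depend on $n$. "With high probability" means with probability tending to one.

## I. Proof of Theorem 1

A finite convex function on Euclidean space has a minimizer if its slope at infinity is positive in every nonzero direction. It is unbounded below if that slope is negative in some direction. For $b\ne0$, put $v=b^Tf$, which is nonzero with positive probability.

The expected treatment loss has slope $E\{W_z(v_+-m_z^*v)\}>0$ in direction $b$, so $\bar\alpha_z$ exists. Now drop the subscripts $d,z$ and write $m=m_{dz}^*$. The score equation for $\bar\alpha_z$ gives
$$
E\{W(t^*-\bar t)f\}=0. \tag{S1}
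$$
Since $\Psi_Y(av)/a\to v_+$ as $a\to\infty$, the slope of $L^\lambda$ in direction $b$ is
$$
\sigma(b)=E\{W(\bar t\,v_+-t^*mv)\}+\lambda\|b_{1:p}\|_1.
$$

(i) We have $mv<v_+$ whenever $v\ne0$. Hence
$$
\sigma(b)>\lambda\|b_{1:p}\|_1-E\{W(t^*-\bar t)v_+\}\ge0.
$$
The last inequality follows from (6) by homogeneity if $b_{1:p}\ne0$, and from (S1) otherwise.

(ii) Choose $b$ with $\|b_{1:p}\|_1\le1$ and $E\{W(t^*-\bar t)v_+\}>\lambda$. Given all other variables, let $Y(0)=Y(1)$ be Bernoulli with mean $\psi_Y(av)$. All four outcome models are then correct. As $a\to\infty$, $\psi_Y(av)v\to v_+$ boundedly, so $\sigma(b)<0$ for large $a$.

(iii) If $\bar m_z=m_z^*$, both quantities vanish. Conversely, suppose that both vanish. Since $t_{0z}^*-\bar t_{0z}=-(t_{1z}^*-\bar t_{1z})$,
$$
E\{W_z(m_z^*-\bar m_z)(b^Tf)_+\}=0\quad\text{for all }b.
$$
Taking a one-sided derivative in $b_0$ shows that the finite signed measure $E[W_z(m_z^*-\bar m_z)1\{f_{1:p}\in\cdot\}]$ vanishes on every open half-space. Its one-dimensional projections vanish, and hence so does its Fourier transform. The measure is therefore zero. As $f$ determines $X$ and $E(W_z\mid X)>0$, we obtain $\bar m_z=m_z^*$.

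(iv) Take $\lambda=0$ and put $a_\pm=E(W\bar t\,v_\pm)$. Subtracting $l$ or $u$ from $m$ and using (S1) gives
$$
E(Wt^*mv)\le l(a_+-a_-)+(u-l)\Gamma a_+,\qquad
E(Wt^*mv)\le u(a_+-a_-)+(u-l)\Gamma a_-.
$$
Use the first bound if $a_+\le a_-$ and the second otherwise. Then
$$
\sigma(b)\ge\{1-(u-l)\Gamma\}\min(a_+,a_-)+\min(l,1-u)\,|a_+-a_-|>0.\qquad\square
$$

## II. Proof of Proposition 1

Every target other than $\bar\alpha_{11}$ exists and is supported on $(1,X_1)$. In particular, $\bar\alpha_{01}=0$ by (S1). Fit these models in their usual order, using only $(1,X_1)$. Each fit is consistent, since its convex objective converges to a function with a unique minimizer.

These restricted fits are independent of $X_2,\ldots,X_p$. By Hoeffding's inequality, applied conditionally, their gradients in all remaining coordinates are strictly smaller than $A_0\lambda_0$ in absolute value with high probability. By the Karush–Kuhn–Tucker (KKT) conditions, they are then also the unrestricted fits.

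Expanding the two-dimensional KKT equations gives $\hat\gamma_z-\gamma^*=O_p(\lambda_0)$. Let $\delta$ be the error in the slope of $\hat\gamma_1$, and let $H$ be the positive definite $2\times2$ Hessian of its expected loss. The true slope is positive and $n^{-1/2}=o(\lambda_0)$, so
$$
\delta=-A_0\lambda_0\{(H^{-1})_{22}+o_p(1)\}. \tag{S2}
$$

Put $\omega=EW_1$. For any fitted values $\hat m_{11}\in[0,1]$,
$$
T:=\tilde E\{\hat W_1(DY-\hat m_1\hat m_{11})X_1\}
\ge\tilde E[\hat W_1\{DYX_1-\hat m_1(X_1)_+\}]\to_p(0.16-0.125)\,\omega.
$$
At a minimizer of (3), the KKT conditions require $T\le\lambda$. With high probability, a minimizer can therefore exist only if $\lambda\ge0.03\,\omega$.

Now consider any coefficient vector supported on $(1,X_1)$. The gradient of the loss in (3) in a coordinate $j\ge2$ is a combination, with coefficients in $[-1,1]$, of the four averages
$$
\tilde E(\hat W_1DYX_j),\qquad \tilde E(\hat W_1\hat m_11\{X_1=x\}X_j),\quad x=-1,0,1.
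$$
These are $O_p(\lambda_0)$ uniformly in $j$. By convexity, if $\lambda\ge0.03\,\omega$, adding nonzero coefficients for $X_2,\ldots,X_p$ strictly increases (3). Thus, with high probability, every minimizer at every such $\lambda$ is supported on $(1,X_1)$.

All fitted means are now bounded functions of the three-valued variable $X_1$. Hence $\tilde E\varphi_z(\gamma^*,\hat\mu_z)-E\mu_z^*=O_p(n^{-1/2})$. Moreover,
$$
\tilde E\{\varphi_z(\hat\gamma_z,\hat\mu_z)-\varphi_z(\gamma^*,\hat\mu_z)\}
=(1-2z)\,\tilde E\{\hat W_z(S-\hat\mu_z)f^T\}(\hat\gamma_z-\gamma^*)+O_p(\lambda_0^2).
$$
By the KKT conditions, every coordinate of this expression is $O_p(\lambda_0^2)$, except the $DY$ coordinate for $z=1$. That coordinate equals $-T\delta+O_p(\lambda_0^2)$. By (S2), $\hat\theta_1-\theta_1\ge c\lambda_0$ with high probability, whereas $\hat\theta_0-\theta_0=O_p(n^{-1/2})$. Since $\hat V=O_p(1)$ and $n^{1/2}\lambda_0\to\infty$, both coverage probabilities tend to zero. $\square$

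## III. Proof of Theorem 2

The proof uses four lemmas. Solvability and identifiability are unchanged by invertible linear changes of coordinates in the domain or range.

**Lemma 1.** *If $q$ maps onto $K^\circ$ and satisfies (8) with $M$ invertible, then $q$ is solvable.*

**Proof.** Reparametrize so that $M=I$. Given a design, choose $\epsilon>0$ such that the finitely many points $v=\mu\pm\epsilon e_j$ lie in $K^\circ$, and write $v=q(\eta_v)$. Then
$$
\{q(\eta)-v\}^T\eta\ge\{q(\eta)-v\}^T\eta_v\ge-C.
$$
Consequently $\{q(\eta)-\mu\}^T\eta\ge\epsilon\|\eta\|_\infty-C$. The continuous field $G(B)=E[\{q(Bf)-\mu\}f^T]$ thus satisfies $\langle G(B),B\rangle>0$ on a large sphere. By Brouwer's theorem it has a zero inside that sphere. $\square$

**Lemma 2.** *If a sequential link solves (7) for every three-point design, then $K$ is decomposable.*

**Proof.** Work in the sequential coordinates. Let $T$ be the projection of $K^\circ$ on the first block, an open convex set. For $t\in T$, define
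$$
K_t=\{v:(t,v)\in K^\circ\},\qquad H(t,b)=\sup_{v\in K_t}b^Tv.
$$
The function $H$ is finite, concave in $t$, and continuous in $b$.

Take $s,s'\in T$ and put $t=(s+s')/2$. Consider the three-point design with $\mu(\pm1)=(s,v_\pm)$ and $\mu(0)=(s',v_0)$, where $v_\pm\in K_s$ and $v_0\in K_{s'}$ are arbitrary. The first block of (7), for the regressor $X$, says that the fitted values of $q_1$ at $X=1$ and $X=-1$ agree. Since $q_1$ is injective, its linear predictor has zero slope. The intercept equation then gives $q_1=t$ at all three points. Hence every fitted value of $q_2$ lies in $K_t$.

The second block of (7) says that the residual is orthogonal to $b_0+Xb$ for all vectors $b_0,b$. Taking the supremum over $v_\pm$ and $v_0$ yields
$$
H(s,b_0+b)+H(s,b_0-b)+2H(s',b_0)\le H(t,b_0+b)+H(t,b_0-b)+2H(t,b_0). \tag{S3}
$$

Set $b_0=0$. Then every $t\in T$ is a local maximum of the concave function $H(\cdot,b)+H(\cdot,-b)$, so this function is constant. Its two summands are concave, and therefore both are affine. Write $H(t,b)=H_0(b)+t^Ta(b)$, where $a$ is continuous and $a(0)=0$.

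Substitution in (S3) gives
$$
(s-t)^T\{a(b_0+b)+a(b_0-b)-2a(b_0)\}\le0
$$
for all sufficiently small $s-t$. The expression in braces must vanish. Thus $a$ is a continuous solution of Jensen's equation with $a(0)=0$, so $a(b)=L^Tb$ for a matrix $L$.

The open convex sets $K_t-Lt$ all have support function $H_0$, and hence coincide. The linear map $(t,v)\mapsto(t,v-Lt)$ therefore sends $K^\circ$, and so also $K$, to a product. $\square$

**Lemma 3.** *An identifiable link satisfies (8) for some $M\ne0$.*

**Proof.** Let $\mathcal C$ be the convex hull of the matrices $\{q(\eta)-q(\eta')\}(\eta-\eta')^T$ with $\eta\ne\eta'$. By the separating hyperplane theorem, it suffices to show that $0\notin\mathcal C$.

Suppose otherwise. Then there is a finitely supported pair $(U,U')$ with $U\ne U'$ and
$$
E[\{q(U)-q(U')\}(U-U')^T]=0.
$$
By swapping the two members at random, we may take the pair to be exchangeable. Then $q(U)-q(U')$ is also orthogonal to $1$ and to $U+U'$.

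Let $f$ be a basis, starting with 1, of the space of random variables spanned by 1 and the coordinates of $U$ and $U'$. We have $U=Bf$ and $U'=B'f$ with $B\ne B'$. Both matrices solve (7) for $\mu=q(Bf)$, contradicting identifiability. $\square$

**Lemma 4.** *If an injective link satisfies (8) with $M$ of rank $r$, where $0<r<k$, then it is sequential.*

**Proof.** Change coordinates in the domain and range so that $M=\operatorname{diag}(I_r,0)$. Then
$$
\{q_1(\eta)-q_1(\eta')\}^T(\eta_1-\eta_1')\ge0.
$$
Apply this to $(\eta_1+\epsilon\xi,\eta_2)$ and $(\eta_1,\eta_2')$, divide by $\epsilon$, and let $\epsilon\downarrow0$. As $\xi$ is arbitrary, $q_1$ does not depend on $\eta_2$.

Suppose that $q_1(a)=q_1(a')=t$ with $a\ne a'$. For $\bar a$ on the segment joining them, a convex combination of the two monotonicity inequalities gives $\{q_1(\zeta)-t\}^T(\zeta-\bar a)\ge0$ for all $\zeta$. Taking $\zeta=\bar a+\epsilon\xi$ as before shows that $q_1(\bar a)=t$.

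Since $q$ is injective, $q_2$ is then injective on the product of the open segment with $\mathbb R^{k-r}$. This is a continuous injection of an open subset of $\mathbb R^{k-r+1}$ into $\mathbb R^{k-r}$, contrary to invariance of domain. Hence $q_1$ is injective. $\square$

**Completion of the proof.** Lemma 2 gives necessity in (i) and the statement about three-point designs. For sufficiency, let $K$ be a product. The gradient of $\eta\mapsto\log\int_Ke^{\eta^Tv}\,dv$ is a monotone bijection onto $K^\circ$, being the mean map of a regular exponential family (Barndorff-Nielsen 1978, Theorem 9.2). It splits over the two factors and so is sequential. It is solvable by Lemma 1.

Lemma 1 also gives sufficiency in (ii). For necessity, the designs with $f=1$ show that a solvable and identifiable link is a bijection onto $K^\circ$. Lemma 3 supplies $M\ne0$. If $M$ were singular, Lemmas 4 and 2 would make $K$ decomposable. $\square$

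## IV. Proof of Theorem 3

We treat $z=1$ and drop this subscript. The case $z=0$ is symmetric. Let $\|\cdot\|$ be the Euclidean or Frobenius norm, let $\|\cdot\|_1$ be the sum of all absolute entries, and write $\|U\|_n^2=\tilde E\|U\|^2$. Define
$$
G(B)=E[W\{q(Bf)-S\}f^T],\qquad \hat G(B)=\tilde E[\hat W\{q(Bf)-S\}f^T],\qquad r_n^2=s_\lambda/n+s_\gamma\lambda_0^2.
$$
Condition (12) implies that $s_\gamma\lambda_0$, $s_\lambda^2/n$, $s_\lambda\lambda_0^2$ and $r_n^2/\lambda_0$ all tend to zero.

**Step 1: the population fit.** Assumption 1(iii) gives $\Phi(\eta)-\mu^{*T}\eta\ge\|\eta\|/C_0$. Assumption 1(i) and Hölder's inequality give $E\|Bf\|\ge c\|B\|$. The expected loss is thus at least $c\|B\|$. It is also strictly convex, and it is at most $\log4$ at $B=0$. Hence $\bar B$ and $B^\lambda$ exist, are unique, and have norm at most $C$.

For a large constant $M_0$, define
$$
\kappa_b=Z\,1\{\|B^\lambda f\|\le M_0\}\min(|b^Tf|,1).
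$$
The Paley–Zygmund and Markov inequalities give $E\kappa_b\ge c$ whenever $\|b\|\ge3^{-1/2}$.

The Hessian of $\Phi$ is continuous and positive definite. Therefore $\{q(\eta+\xi)-q(\eta)\}^T\xi\ge c\min(\|\xi\|,1)^2$ for $\|\eta\|\le M_0$. If $0<\|\Delta\|\le C$ and $b^T$ is the longest row of $\Delta/\|\Delta\|$, it follows that
$$
W\{q(B^\lambda f+\Delta f)-q(B^\lambda f)\}^T\Delta f\ge c\|\Delta\|^2\kappa_b^2. \tag{S4}
$$

Take expectations with $\Delta=\bar B-B^\lambda$. Using $G(\bar B)=0$ and the KKT conditions for $B^\lambda$, we get
$$
c\|\Delta\|^2\le\lambda(|\bar B|_1-|B^\lambda|_1)\le\lambda\min\big(|\bar B|_1,\;|\bar B|_0^{1/2}\|\Delta\|\big). \tag{S5}
$$
Together with $\|\Delta\|\le C$, this gives
$$
\|B^\lambda-\bar B\|^2\le Cs_\lambda\lambda^2. \tag{S6}
$$
The map $G$ is Lipschitz by Assumption 1(i), so $\|G(B^\lambda)\|^2\le Cs_\lambda\lambda^2$.

Let $J$ consist of the intercept entries and the entries at which $G(B^\lambda)$ has absolute value at least $\lambda/2$. This set is nonrandom, contains the support of $B^\lambda$, and has at most $Cs_\lambda$ elements. The KKT conditions imply that, for all $\Delta$,
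$$
\langle G(B^\lambda),\Delta\rangle+\lambda(|B^\lambda+\Delta|_1-|B^\lambda|_1)\ge(\lambda/2)\|\Delta_{J^c}\|_1. \tag{S7}
$$

**Step 2: probability bounds.** Let $N$ be an average of $n$ independent, mean-zero $3\times(1+p)$ matrices with entries bounded by a constant. A second moment calculation on $J$ and Hoeffding's inequality off $J$ give, with high probability and uniformly in $\Delta$,
$$
|\langle N,\Delta\rangle|\le O_p\{(s_\lambda/n)^{1/2}\}\|\Delta\|+C\lambda_0\|\Delta_{J^c}\|_1. \tag{S8}
$$

The entries of $(\tilde E-E)ff^T$ are at most $C\lambda_0$ in absolute value with high probability. Its submatrix for the regressors that occur in $J$ has Frobenius norm $O_p(s_\lambda n^{-1/2})=o_p(1)$. Splitting $\Delta$ over $J$ and $J^c$ gives, with high probability and for all $\Delta$,
$$
\|\Delta f\|_n\le C\|\Delta\|+C\lambda_0^{1/2}\|\Delta_{J^c}\|_1. \tag{S9}
$$

Put $u=(\hat\gamma-\gamma^*)^Tf$. By (11), $\max_i|u_i|=o_p(1)$. Hence $\hat W\ge W/2$ with high probability, and
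$$
\|\hat W-W\|_n=O_p(s_\gamma^{1/2}\lambda_0). \tag{S10}
$$
In particular, the weighted mean of $S$ lies in $K^\circ$ with high probability, so $\hat B$ exists.

Finally, symmetrization and contraction (Ledoux & Talagrand 1991, Theorem 4.12) give, for every $L>0$,
$$
E\sup_{\|b\|_1\le L}|(\tilde E-E)\kappa_b|\le CL\lambda_0. \tag{S11}
$$

**Step 3: the sample fit.** Let $\hat\Delta=\hat B-B^\lambda$, and choose $t\in(0,1]$ so that $\Delta=t\hat\Delta$ has norm $\min(1,\|\hat\Delta\|)$. We claim that
$$
\langle\hat G(B^\lambda+\Delta),\Delta\rangle+\lambda(|B^\lambda+\Delta|_1-|B^\lambda|_1)\le0.
$$
For $t=1$ this follows from the KKT conditions. For $t<1$ it then follows from monotonicity of $\hat G$ and convexity of the penalty.

Write $\mathcal D=\langle\hat G(B^\lambda+\Delta)-\hat G(B^\lambda),\Delta\rangle\ge0$. By (S7),
$$
\mathcal D+(\lambda/2)\|\Delta_{J^c}\|_1\le|\langle N,\Delta\rangle|+C\|\hat W-W\|_n\|\Delta f\|_n,
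$$
where $N=(\tilde E-E)[W\{q(B^\lambda f)-S\}f^T]$. Apply (S8)–(S10). Since $A_1$ is large and $s_\gamma^{1/2}\lambda_0^{3/2}=o(\lambda)$, the terms in $\|\Delta_{J^c}\|_1$ on the right can be absorbed on the left. With high probability,
$$
\mathcal D+(\lambda/4)\|\Delta_{J^c}\|_1\le\xi_n\|\Delta\|,\qquad \xi_n=O_p(r_n). \tag{S12}
$$

It follows that, with high probability, $\|\Delta\|_1\le L\|\Delta\|$ for the nonrandom value $L=Cs_\lambda^{1/2}+r_n^{1/2}/\lambda$. Since $L\lambda_0\to0$, inequalities (S4) and (S11) and Jensen's inequality give $\mathcal D\ge c\|\Delta\|^2$. Hence $\|\Delta\|=O_p(r_n)=o_p(1)$, which forces $t=1$ with high probability. From (S12) and (S9),
$$
\|\hat\Delta\|=O_p(r_n),\qquad \|\hat\Delta_{J^c}\|_1=O_p(r_n^2/\lambda),\qquad \|\hat\Delta f\|_n=O_p(r_n). \tag{S13}
$$

**Step 4: the expansion.** With $\mu^\lambda=q(B^\lambda f)$, we have the identity
$$
\varphi_1(\hat\gamma,\hat\mu)-\varphi_1(\gamma^*,\mu^\lambda)=(1-Z/\pi^*)(\hat\mu-\mu^\lambda)+(\hat W-W)(S-\hat\mu). \tag{S14}
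$$

Expand $q$ around $B^\lambda f$ in the first term. Each coordinate of the averaged linear part has the form $\langle N,\hat\Delta\rangle$ with $N$ as in (S8), because $E(1-Z/\pi^*\mid X)=0$. The averaged remainder is at most $C\|\hat\Delta f\|_n^2$, because $q$ has bounded second derivatives. By (S13), the first term has average $O_p(r_n^2)$.

For the second term, $\hat W-W=-\hat Wu+O(Wu^2)$ with high probability. The KKT conditions bound every entry of $\tilde E\{\hat W(S-\hat\mu)f^T\}$ by $\lambda$ in absolute value. Each coordinate of the average of the second term is therefore bounded by
$$
\lambda\|\hat\gamma-\gamma^*\|_1+C\tilde E(Wu^2)=O_p(s_\gamma\lambda_0\lambda).
$$
This proves the expansion of $\hat\tau$. Identity (S14) also gives $\|\hat\varphi-\varphi^\lambda\|_n=o_p(1)$.

The vector $\varphi^\lambda$ is uniformly bounded and has mean $\tau$. Thus $(\ell-\vartheta e_1)^T\varphi^\lambda$ has mean zero. Conditioning on $(D,Z,X)$ and using Assumption 1(iii) bounds its variance away from zero. Since
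$$
\hat\vartheta-\vartheta=(\ell-\vartheta e_1)^T\hat\tau/\hat\tau_1,
$$
the Lyapunov and Slutsky theorems give the normal limit and $\hat V=O_p(1)$. Cases (a) and (b) follow by substitution in (12). $\square$

## V. Proof of Theorem 4

Write $\pi=\pi^*$. The mean $a_0=E(Y-\theta D\mid Z=z)$ is the same for both $z$. Put $R=Y-\theta D-a_0$. Let $Q$ be the distribution obtained by changing $P(Z=1)$ to $1-\pi$ while keeping the conditional laws given $Z$. Norms and inner products below are in $L_2(Q)$. Define
$$
\rho=\bar t_{DZ}/t_{DZ}^*,\qquad a=\bar m_{DZ}-\theta D-a_0,\qquad F=E_Q(\rho a\mid X),\qquad \nu=E_Q(R\mid X).
$$

At the targets, direct substitution shows that the influence function of the LATE estimator is
$$
\frac{(Z-\pi)(R-F)}{\pi(1-\pi)\tau_1}.
$$
That of the Wald estimator is the same expression with $F=0$. Hence $V/V_{\rm W}=\|R-F\|^2/\|R\|^2$.

We have $E_Q(\rho\mid X)=1$ and $\rho\ge1/\Gamma$. Within each cell of $(D,Z)$, the function $a$ is linear in $f$, so (5) gives $E_Q(\rho a^2)=E_Q(Ra)$. By the conditional Cauchy–Schwarz inequality,
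$$
\|F-\nu/2\|^2\le E_Q\big[\rho\{a-R/(2\rho)\}^2\big]=E_Q\{R^2/(4\rho)\}\le\Gamma\|R\|^2/4.
$$
Therefore
$$
\|R-F\|^2-\|R\|^2=\|F\|^2-2\langle F,\nu\rangle=\tfrac43\|F-\nu/2\|^2-\tfrac13\|F+\nu\|^2\le\tfrac{\Gamma}{3}\|R\|^2.
$$
Correct treatment models give $\Gamma=1$. In that case the calculation reduces to the inequality $\|I-P_1P_2\|^2\le4/3$ for two orthogonal projections, which we do not claim as new.

For the lower bounds, take $f=(1,X_1,X_2)^T$, where $X_1\in\{0,1\}$ and $X_2\in\{-1,0,1\}$ is symmetric given $X_1$. Let
$$
Y(0)=0,\qquad Y(1)=y(X_1)X_2,\qquad m_z^*=c_z\,m(X_1,|X_2|),
$$
where $0<c_0<c_1<1$ and $0<m\le1$. Generating $D(0)$ and $D(1)$ from a common uniform variable gives an IV model.

Put $\bar c=(1-\pi)c_1+\pi c_0$ and $\bar m=E(m\mid X_1)$. By symmetry, $\theta=a_0=0$, and (5) is solved by
$$
\bar m_z=c_z\bar m,\qquad \bar m_{0z}=0,\qquad \bar m_{1z}=\beta X_2,\qquad \beta=E(myX_2^2)/E(\bar mX_2^2).
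$$
Thus $F=\bar c\,\beta\,\bar mX_2$, and
$$
\frac{V}{V_{\rm W}}=1+\bar c\,\frac{E\{(\beta^2\bar m^2-2\beta m\bar my)X_2^2\}}{E(my^2X_2^2)}. \tag{S15}
$$
Let $0<\epsilon<1/4$.

First take $|X_2|=1$ and $P(X_1=1)/P(X_1=0)=\epsilon$. Set $(m,y)=(1,-1)$ when $X_1=1$, and $(m,y)=(2\epsilon,2)$ when $X_1=0$. The treatment models are correct and $\beta=1$. Then (S15) equals $1+\bar c(1-4\epsilon)/3$, which tends to $4/3$ as $\epsilon\to0$ and $c_0,c_1\to1$.

Next take $y=1$, so that all outcome models are correct and $|Y|\le1$. Give the cells $(X_1,|X_2|)=(1,1),(0,1),(0,0)$ probabilities proportional to $\epsilon$, $1$ and $2(1-\epsilon)/\epsilon$. Let $m$ take the values $1$, $1$ and $\epsilon/2$ on these cells. Then $\bar m=1$ for $X_1=1$ and $\bar m=\epsilon$ for $X_1=0$. Also $\Gamma=1/\epsilon$ and $\beta=(1+\epsilon)/(2\epsilon)$. Formula (S15) becomes
$$
\frac{V}{V_{\rm W}}=1+\bar c\left\{\frac{(1+\epsilon)^2}{4\epsilon}-2\right\},
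$$
which is asymptotic to $\bar c\,\Gamma/4$ as $\epsilon\to0$. $\square$
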